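# Limited-Memory Second-Order Thresholding for Ill-Conditioned Sparse Learning Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient sparse learning methods match the best $k$-sparse model by using about $\kappa k$ nonzero entries, where $\kappa$ is the restricted condition number. In this paper, we prove that $\kappa$ can be replaced by the condition number *after limited-memory preconditioning*. Suppose a given metric is diagonal plus a rank-$r$ matrix with $q$ negative eigenvalues, as every L-BFGS matrix is. Suppose also that $n$ convex losses are restricted smooth and their average is restricted strongly convex in this metric, with ratio $\kappa$. With a new thresholding operator, a variance-reduced method comes within $\epsilon$ of the best $k$-sparse value in expectation. It uses $O((\kappa+q)k+r)$ nonzeros and $O((n+\kappa)\log(1/\epsilon))$ gradient evaluations, however ill-conditioned the metric is. If the metric is unknown but dominates the identity, a full-gradient variant learns a substitute from secant pairs. It pays the log-determinant of the metric in sparsity and needs the assumptions at a higher sparsity level. For Gaussian regression in $d$ dimensions with covariance within a factor $\kappa$ of a diagonal-plus-low-rank metric, $O(((\kappa+q)k+r)\log d)$ samples suffice in polynomial time if the metric is known, and $O(((\kappa+q)k^2+r)\log d)$ if it is not. Earlier polynomial-time bounds allowing small outlying eigenvalues were exponential or quartic in $k$.

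## 1 Introduction

Sparse learning models explain a response by a few of many features. They are hardest to fit when the features are strongly correlated, for example through latent factors or near dependencies. In smooth optimization, the usual remedy for such ill-conditioning is a quasi-Newton preconditioner. We ask whether this remedy survives a sparsity constraint.

Formally, we consider the problem

$$\min_{\mathbf w\in\mathbb R^d}\ \mathcal F(\mathbf w)=\frac1n\sum_{i=1}^n f_i(\mathbf w)\qquad s.t.\ \|\mathbf w\|_0\le k, \tag{1}$$

where each $f_i$ is convex and differentiable. The basic example is sparse linear regression, $\mathcal F(\mathbf w)=\frac1{2n}\|X\mathbf w-\mathbf y\|_2^2$. Since Eq. (1) is NP-hard, a method may use $s>k$ nonzeros to reach the best $k$-sparse value. The size of $s$ matters, because the statistical error grows with it.

Let $\kappa_0$ be the restricted condition number in the Euclidean norm. Iterative hard thresholding works with $s=O(\kappa_0^2k)$ [Jain *et al.*, 2014], as does its variance-reduced version [Li *et al.*, 2016]. Other thresholding rules and adaptive regularization achieve $s=O(\kappa_0k)$ [Liu and Barber, 2020; Axiotis and Sviridenko, 2021; 2022]. Under a small-set expansion hypothesis, no polynomial-time method achieves $O(\kappa_0^{1-c}k)$ on all instances, for any fixed $c>0$ [Lin *et al.*, 2026]. Thus, substantial progress needs a better parameter than $\kappa_0$.

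Second-order information is a natural source of such a parameter, and Newton-type pursuit methods have been studied in [Yuan and Liu, 2014; Zhou *et al.*, 2021]. For large datasets, Gao and Huang [2018] follow each variance-reduced L-BFGS step [Johnson and Zhang, 2013; Moritz *et al.*, 2016] by hard thresholding. Their aim is to handle very large condition numbers. However, their analysis uses only eigenvalue bounds on the L-BFGS matrix, so it does not improve when this matrix fits the Hessian. The obstacle is real: ordinary hard thresholding can fail for every $s<d$ even with the exact inverse Hessian (Proposition 1).

Low-rank structure has been used in special cases. Exact quadratic problems with a fixed number of small outlying eigenvalues are polynomially solvable [Gao and Li, 2013]. Relaxations of regularized models can be rounded with a loss depending on the rank of the data [Askari *et al.*, 2022; Yi and Li, 2026]. The closest work concerns Gaussian regression whose covariance has condition number $\kappa$ after removing $r$ eigenvalues, $q$ of them small. With known covariance, about $\kappa k\log d+k^{O(k)}q+r$ samples suffice in polynomial time [Kelner *et al.*, 2023]. With unknown covariance, $O((\kappa k^4+rk^2)\log d)$ suffice [Kelner *et al.*, 2024]. These two results bound the prediction error and do not address Eq. (1) for general losses.

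In this paper, we construct a thresholding operator that acts almost like a convex projection in any diagonal-plus-low-rank metric. It leads to the following results, in which $\kappa$ is the restricted condition number in the metric.

- Given the metric, a stochastic method converges linearly with $s=O((\kappa+q)k+r)$ (Theorem 1). Here $\kappa$ can be 1 while $\kappa_0$ is arbitrarily large.
- Unknown directions of *high* curvature can be learned from sparse secant pairs, using full gradients and assumptions at a higher sparsity level (Theorem 2). Directions of *low* curvature can need $\Omega(d/s)$ sparse queries (Proposition 1).
- For Gaussian regression, the term $k^{O(k)}q$ becomes $kq\log d$. A related reweighting argument turns $\kappa k^4$ into $\kappa k^2$ for unknown covariance (Corollary 3).

**Notation** Matrices are uppercase and vectors are bold. For $B\succ0$, we write $\langle\mathbf x,\mathbf z\rangle_B=\mathbf x^TB\mathbf z$ and $\|\mathbf x\|_B^2=\mathbf x^TB\mathbf x$. For a set $S$ of coordinates, $\mathbf x_S$ is the subvector and $B_S$ is the principal submatrix. The Euclidean distance to a subspace is $dist(\mathbf x,Z)$. We put $\Delta_f(\mathbf x,\mathbf w)=f(\mathbf x)-f(\mathbf w)-\langle\nabla f(\mathbf w),\mathbf x-\mathbf w\rangle$ and $\Delta=\Delta_{\mathcal F}$. The vector $\mathbf w^*$ is an arbitrary $k$-sparse vector, with $k\ge1$, and its gradient need not be small. Operation counts refer to exact arithmetic.

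## 2 Quasi-Newton Thresholding for Nonconvex Sparse Learning Models

In this section, we describe the metrics, the operator and the two algorithms.

A *metric of type* $(q,r)$ is a matrix $B=D+R\succ0$, where $D$ is positive diagonal and $R$ is symmetric, with rank at most $r$ and at most $q\le r$ negative eigenvalues. Each BFGS update adds one rank-one positive semidefinite matrix and subtracts another. Hence the L-BFGS Hessian approximation with $M$ pairs has type $(M,2M)$.

Rescaling coordinates preserves sparsity, so we assume $D=I$. The *flat subspace* $Z$ is spanned by the eigenvectors of $B$ with eigenvalue below 1. It satisfies

$$\dim Z\le q,\qquad dist(\mathbf x,Z)\le\|\mathbf x\|_B. \tag{2}$$

Hard thresholding protects the coordinates that are large in one vector. We instead protect those that are large in a subspace. Call $C\subseteq U$ a *core* of a coordinate set $U$ for a subspace $V$ if

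$$z_i^2\le2\|\mathbf z_C\|_2^2\qquad\text{for all }\mathbf z\in V,\ i\in U. \tag{3}$$

Lemma 1 finds a core of size at most $3\dim V$. Given a reference point $\tilde{\mathbf w}$, we build the *protected set* $P$ as follows. Starting from all coordinates, we remove a core of the remaining ones for $Z+span(\tilde{\mathbf w})$, and we do so $2k$ times. Then $P$ is the union of these $2k$ disjoint layers and one core of $\{1,\dots,d\}$ for $range(R)$. Its complement is $E$, and $|P|\le6k(q+1)+3r$.

Fix an integer $p\ge8$ and put $\lambda=8/p$. For an input $\mathbf c$ and $\boldsymbol\xi\in\mathbb R^E$, let $\mathbf x(\boldsymbol\xi)$ minimize $\|\mathbf x-\mathbf c\|_B$ subject to $\mathbf x_E=\boldsymbol\xi$. Define

$$\mathbf g=B(\mathbf c-\mathbf x(\boldsymbol\xi)),\qquad \Psi=\frac{\|\mathbf g\|_\infty^2}{2\lambda}+\frac\lambda2\|\boldsymbol\xi\|_1^2 . \tag{4}$$

Note that $\mathbf g_P=0$. The operator $\mathcal T(\mathbf c)$ has two stages.

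1. **Pursuit.** Start from $\boldsymbol\xi=0$. While $\langle\mathbf g_E,\boldsymbol\xi\rangle<\Psi/2$, choose $i$ maximizing $|g_i|$, replace $\boldsymbol\xi$ by $(1-\frac\lambda{24})\boldsymbol\xi+\frac{g_i}{24}\mathbf e_i$, and recompute Eq. (4).
2. **Rounding.** Keep the final $\boldsymbol\xi$ and $\mathbf g$. Put $\mathbf x=\mathbf x(\boldsymbol\xi)$ and $\tau=\|\boldsymbol\xi\|_1/p$. While some $r+3$ coordinates of $E$ satisfy $0<|x_i|<\tau$, find a nonzero direction supported on them and orthogonal to $range(R)$, $\mathbf g$ and $sign(\boldsymbol\xi)$. Move $\mathbf x$ along it until one of them has magnitude $0$ or $\tau$. Finally, return $\mathbf x$.

Algorithm 1 uses $\mathcal T$ in place of hard thresholding.

**Algorithm 1** Stochastic quasi-Newton thresholding.

> **Input:** a metric $B$ of type $(q,r)$, $k$, the constants $L,\kappa$ of Section 3, and $J\ge1$.
>
> Set $\eta=1/(128L)$, $m=\lceil1024\kappa\rceil$, $p=\lceil2^{16}\kappa k\rceil$, $\tilde{\mathbf w}^{(0)}=0$.
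>
> For $j=1,\dots,J$:
> 1. Put $\tilde{\mathbf w}=\mathbf w^{(0)}=\tilde{\mathbf w}^{(j-1)}$. Compute $\nabla\mathcal F(\tilde{\mathbf w})$ and the protected set.
> 2. For $t=0,\dots,m-1$, draw $i$ uniformly and set
> $$\mathbf v=\nabla f_i(\mathbf w^{(t)})-\nabla f_i(\tilde{\mathbf w})+\nabla\mathcal F(\tilde{\mathbf w}),\qquad \mathbf w^{(t+1)}=\mathcal T(\mathbf w^{(t)}-\eta B^{-1}\mathbf v).$$
> 3. Draw $t$ uniformly from $\{0,\dots,m-1\}$. Set $\tilde{\mathbf w}^{(j)}=\mathbf w^{(t)}$ and $\hat{\mathbf w}^{(j)}=\mathbf w^{(t+1)}$.
>
> **Output:** the candidate $\hat{\mathbf w}^{(j)}$ with the smallest value of $\mathcal F$.

**Learning the Metric** Algorithm 2 starts from a metric $B_0$, such as the identity, and adds curvature whenever a trial step reveals it.

**Algorithm 2** Thresholding with secant updates.

> Set $\mathbf w=0$, $B=B_0$, $\eta=1/(6L)$, $p=\lceil648\kappa k\rceil$. Fix $Z$ to be the flat subspace of $B_0$.
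>
> Repeat:
> 1. Build $\mathcal T$ from $Z$, $R=B-I$ with its current rank, and $\tilde{\mathbf w}=\mathbf w$.
> 2. Put $\mathbf w^+=\mathcal T(\mathbf w-\eta B^{-1}\nabla\mathcal F(\mathbf w))$, $\mathbf h=\mathbf w^+-\mathbf w$, $\boldsymbol\gamma=\nabla\mathcal F(\mathbf w^+)-\nabla\mathcal F(\mathbf w)$.
> 3. If $\langle\boldsymbol\gamma,\mathbf h\rangle\le3L\|\mathbf h\|_B^2$, *accept* and set $\mathbf w=\mathbf w^+$. Otherwise *reject* and add $\boldsymbol\gamma\boldsymbol\gamma^T/(L\langle\boldsymbol\gamma,\mathbf h\rangle)$ to $B$.

**Computational Cost** With $R$ stored in factored form, the working memory is $O((r+1)d)$. By Lemma 1, a protected set costs $kd\cdot poly(r+1)$ operations. By Lemma 3, the pursuit takes $O(p\log p)$ steps. Each costs $O((r+1)d)$ by the Woodbury identity, after one factorization. Rounding takes at most as many moves, each costing $O((r+1)^3)$. Thus $\mathcal T$ is more expensive than hard thresholding, but it evaluates no gradients and its cost bound does not depend on the eigenvalues of $B$.

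## 3 Convergence Analysis

We use the usual two assumptions, measured in the norm of a matrix $B\succ0$. Both concern all pairs with $|supp(\mathbf x)\cup supp(\mathbf w)|\le\tilde s$.

**Assumption 1.** *(Restricted Strong Convexity)* $\Delta(\mathbf x,\mathbf w)\ge\frac\mu2\|\mathbf x-\mathbf w\|_B^2$, *where* $\mu>0$.

**Assumption 2.** *(Restricted Smoothness)* $\Delta_{f_i}(\mathbf x,\mathbf w)\le\frac L2\|\mathbf x-\mathbf w\|_B^2$ *for every* $i$.

We put $\kappa=L/\mu$. A component $f_i$ may be the loss of a mini-batch. We now prove five lemmas. The first is the local search for volumetric spanners [Bhaskara *et al.*, 2023], included for completeness.

**Lemma 1.** *If $\dim V\le\ell$, a core of any $U$ for $V$ with at most $3\ell$ elements can be found in $d\cdot poly(\ell+1)$ operations.*

*Proof.* Let $\ell'\le\ell$ be the dimension of $V$ restricted to $U$. If $\ell'=0$, take $C=\emptyset$. If $|U|\le3\ell'$, take $C=U$. Otherwise write $z_i=\langle\mathbf a_i,\boldsymbol\theta\rangle$, where the vectors $\mathbf a_i$, $i\in U$, span $\mathbb R^{\ell'}$.

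Choose a basis among them by Gram–Schmidt with largest pivots, and extend it to a set $C$ of size $3\ell'$. Put $G=\sum_{j\in C}\mathbf a_j\mathbf a_j^T$. If some $i$ has $\mathbf a_i^TG^{-1}\mathbf a_i>2$, add it to $C$. This multiplies $\det G$ by more than 3. In the enlarged set, the numbers $\mathbf a_j^TG^{-1}\mathbf a_j$ sum to $\ell'$, so one is at most $1/3$. Removing its index multiplies $\det G$ by at least $2/3$. Each swap therefore doubles the determinant.

In the Gram–Schmidt basis, the $j$-th coordinate of every $\mathbf a_i$ is bounded in magnitude by the $j$-th pivot. By Cauchy–Binet, $\det G$ never exceeds $\binom{3\ell'}{\ell'}(\ell'!)^2$ times its initial value. So there are $O(\ell\log(2\ell))$ swaps. At the end, Cauchy–Schwarz gives $z_i^2\le2\boldsymbol\theta^TG\boldsymbol\theta=2\|\mathbf z_C\|_2^2$. □

The next lemma controls a sparse vector outside $P$. Taking disjoint layers is an idea familiar from bundles of graph spanners [Koutis, 2014]. The comparable Lemma 2.4 of [Kelner *et al.*, 2023] uses $(7k)^{2k+1}q$ coordinates.

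**Lemma 2.** *Every $k$-sparse $\mathbf w^*$ satisfies* $\|\mathbf w^*_E\|_1^2\le3k\,dist(\mathbf w^*-\tilde{\mathbf w},Z)^2$.

*Proof.* Let $T=supp(\mathbf w^*)$ and $\mathbf z\in Z+span(\tilde{\mathbf w})$. At least $k$ layers miss $T$. A coordinate $i\in E$ was present when each layer was chosen. Summing Eq. (3) over $k$ layers missing $T$ gives $kz_i^2\le2\|\mathbf z_{T^c}\|_2^2$. Hence $\|\mathbf z_{T\cap E}\|_2^2\le2\|\mathbf z_{T^c}\|_2^2$, and

$$\|\mathbf w^*_E\|_2\le\|(\mathbf w^*-\mathbf z)_T\|_2+\sqrt2\|(\mathbf w^*-\mathbf z)_{T^c}\|_2\le\sqrt3\|\mathbf w^*-\mathbf z\|_2 .$$

Minimize over $\mathbf z\in\tilde{\mathbf w}+Z$ and use $\|\mathbf w_E^*\|_1^2\le k\|\mathbf w_E^*\|_2^2$. □

A convex projection $\mathbf x$ of $\mathbf c$ satisfies $\langle\mathbf c-\mathbf x,\mathbf u-\mathbf x\rangle_B\le0$ for feasible $\mathbf u$. Liu and Barber [2020] judge Euclidean thresholding rules by how far they violate this inequality. We bound the violation for $\mathcal T$. Its first stage is a generalized conditional gradient method [Bach, 2015], and its second is Carathéodory elimination.

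**Lemma 3.** *The pursuit stops after $O(p\log p)$ steps. The output $\mathbf x=\mathcal T(\mathbf c)$ satisfies $\|\mathbf x_E\|_0\le p+r+2$ and*

$$\langle\mathbf c-\mathbf x,\mathbf u-\mathbf x\rangle_B\le\frac9p\|\mathbf u_E\|_1^2\qquad\text{for all }\mathbf u\in\mathbb R^d. \tag{5}$$

*Proof.* The quadratic $\phi(\boldsymbol\xi)=\frac12\|\mathbf x(\boldsymbol\xi)-\mathbf c\|_B^2$ has gradient $-\mathbf g_E$. Its Hessian $Q$ is a Schur complement, with $Q_{ii}=\min\{\|\mathbf z\|_B^2:\mathbf z_E=\mathbf e_i\}$.

Since $P$ contains a core for $range(R)$, each $i\in E$ has a vector $\mathbf a$ supported on $P$ with $\|\mathbf a\|_2^2\le2$ and $z_i=\langle\mathbf a,\mathbf z\rangle$ for all $\mathbf z\in range(R)$. Then $R(\mathbf e_i-\mathbf a)=0$, so $Q_{ii}\le3$. As $Q\succeq0$, all entries of $Q$ have magnitude at most 3.

Put $\Phi=\phi+\frac\lambda2\|\cdot\|_1^2$ and $\Gamma=\Psi-\langle\mathbf g_E,\boldsymbol\xi\rangle$. Linearizing $\phi$ at $\boldsymbol\xi$ gives

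$$\Phi(\boldsymbol\xi)-\min\Phi\le\Gamma .$$

A pursuit step is $\boldsymbol\xi^+=\boldsymbol\xi+\alpha(\mathbf z-\boldsymbol\xi)$, with $\alpha=\lambda/24$ and $\mathbf z=(g_i/\lambda)\mathbf e_i$. Also $\|\mathbf z-\boldsymbol\xi\|_Q^2\le3\|\mathbf z-\boldsymbol\xi\|_1^2\le12\Psi/\lambda$. By convexity of the penalty,

$$\Phi(\boldsymbol\xi^+)\le\Phi(\boldsymbol\xi)-\alpha\Gamma+\frac\alpha4\Psi\le\Phi(\boldsymbol\xi)-\frac\alpha2\Gamma, \tag{6}$$

because $\Gamma>\Psi/2$ whenever a step is taken.

Let $G_0$ be the initial value of $\|\mathbf g\|_\infty$. If $G_0=0$, no step is taken. Otherwise, after $t$ steps, Eq. (6) gives $\Phi-\min\Phi\le(1-\alpha/2)^tG_0^2/(2\lambda)$. On the other hand,

$$G_0^2\le(\|\mathbf g\|_\infty+3\|\boldsymbol\xi\|_1)^2\le(2\lambda+18/\lambda)\Psi\le20\Psi/\lambda .$$

So every step lowers $\Phi$ by at least $\alpha\lambda G_0^2/80$. The two bounds allow only $O(\lambda^{-1}\log(2/\lambda))$ steps.

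At the end of the pursuit, write $a=\|\boldsymbol\xi\|_1$ and $G=\|\mathbf g\|_\infty$. Then $\tau=\lambda a/8$ and

$$\langle\mathbf g_E,\boldsymbol\xi\rangle\ge\frac{G^2}{4\lambda}+\frac{\lambda a^2}4. \tag{7}$$

Each rounding direction exists, since it has $r+3$ unknowns and at most $r+2$ constraints. Each move fixes a coordinate permanently. No sign is reversed, so $\|\mathbf x_E\|_1=a$. If $a>0$, at most $a/\tau=p$ coordinates of $E$ have magnitude at least $\tau$, and at most $r+2$ others are nonzero. If $a=0$, then $\mathbf x_E=0$.

The total displacement $\boldsymbol\zeta$ is supported on $E$ and satisfies $\|\boldsymbol\zeta\|_\infty\le\tau$, $R\boldsymbol\zeta=0$ and $\langle\mathbf g,\boldsymbol\zeta\rangle=0$. Hence $B(\mathbf c-\mathbf x)=\mathbf g-\boldsymbol\zeta$. With $b=\|\mathbf u_E\|_1$, Eq. (7) gives

$$\begin{aligned}\langle\mathbf g-\boldsymbol\zeta,\mathbf u-\mathbf x\rangle&\le(G+\tau)b-\langle\mathbf g_E,\boldsymbol\xi\rangle+\tau a\\&\le Gb-\frac{G^2}{4\lambda}+\frac\lambda8(ab-a^2)\le\frac{33}{32}\lambda b^2\le\frac{9b^2}{p}.\qquad\square\end{aligned}$$

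**Lemma 4.** *For any $\mathbf w,\mathbf v$ and $\eta>0$, let $\mathbf w^+=\mathcal T(\mathbf w-\eta B^{-1}\mathbf v)$ and $\mathbf e=\mathbf v-\nabla\mathcal F(\mathbf w)$. Then*

$$\begin{aligned}&\mathcal F(\mathbf w^+)-\mathcal F(\mathbf w^*)+\Delta(\mathbf w^*,\mathbf w)+\frac1{2\eta}\|\mathbf w^+-\mathbf w^*\|_B^2\\&\le\frac1{2\eta}\|\mathbf w-\mathbf w^*\|_B^2+\frac{27k}{p\eta}dist(\mathbf w^*-\tilde{\mathbf w},Z)^2\\&\quad+\langle\mathbf e,\mathbf w^*-\mathbf w^+\rangle+\Delta(\mathbf w^+,\mathbf w)-\frac1{2\eta}\|\mathbf w^+-\mathbf w\|_B^2 .\end{aligned} \tag{8}$$

*Proof.* Lemmas 2 and 3 give

$$\langle\mathbf w-\mathbf w^+,\mathbf w^*-\mathbf w^+\rangle_B+\eta\langle\mathbf v,\mathbf w^+-\mathbf w^*\rangle\le\frac{27k}p\,dist(\mathbf w^*-\tilde{\mathbf w},Z)^2 .$$

The first term equals $\frac12(\|\mathbf w^+-\mathbf w\|_B^2+\|\mathbf w^+-\mathbf w^*\|_B^2-\|\mathbf w-\mathbf w^*\|_B^2)$. Divide by $\eta$ and use the identity

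$$\mathcal F(\mathbf w^+)-\mathcal F(\mathbf w^*)+\Delta(\mathbf w^*,\mathbf w)=\langle\nabla\mathcal F(\mathbf w),\mathbf w^+-\mathbf w^*\rangle+\Delta(\mathbf w^+,\mathbf w).\qquad\square$$

Lemmas 2–4 do not use Eq. (2), so they hold for any subspace $Z$. The last lemma is the standard co-coercivity inequality.

**Lemma 5.** *Suppose $0\le\Delta_f(\mathbf x,\mathbf w)\le\frac L2\|\mathbf x-\mathbf w\|_B^2$ for all vectors supported on $S$. Then all $\mathbf x,\mathbf w,\mathbf h$ supported on $S$ satisfy*

$$\langle\nabla f(\mathbf x)-\nabla f(\mathbf w),\mathbf h\rangle^2\le2L\Delta_f(\mathbf x,\mathbf w)\|\mathbf h\|_B^2 .$$

*Proof.* For every real $t$,

$$0\le\Delta_f(\mathbf x-t\mathbf h,\mathbf w)\le\Delta_f(\mathbf x,\mathbf w)-t\langle\nabla f(\mathbf x)-\nabla f(\mathbf w),\mathbf h\rangle+\tfrac L2t^2\|\mathbf h\|_B^2 .$$

The discriminant in $t$ is therefore nonpositive. □

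We can now state the main result.

**Theorem 1.** *Let $B$ have type $(q,r)$, and put*

$$s=\lceil2^{16}\kappa k\rceil+6k(q+1)+4r+2 .$$

*Suppose Assumptions 1 and 2 hold for $B$ at level $\tilde s=4s$. Then all iterates of Algorithm 1 are $s$-sparse. For every $k$-sparse $\mathbf w^*$, the output $\hat{\mathbf w}$ satisfies*

$$E[\mathcal F(\hat{\mathbf w})]-\mathcal F(\mathbf w^*)\le2^{-J}\Delta(\mathbf w^*,0). \tag{9}$$

*Each epoch uses $O(n+\kappa)$ component gradients and values.*

*Proof.* Sparsity follows from Lemma 3 and the bound on $|P|$. Define the norm

$$\|\mathbf z\|_*=\max\{\langle\mathbf z,\mathbf h\rangle:\|\mathbf h\|_0\le2s,\ \|\mathbf h\|_B\le1\}.$$

Consider an inner step from $\mathbf w$ to $\mathbf w^+$, conditionally on the past. Write $\tilde\Delta=\Delta(\mathbf w^*,\tilde{\mathbf w})$. The error $\mathbf e$ is the centered version of $\nabla f_i(\mathbf w)-\nabla f_i(\tilde{\mathbf w})$. Insert $\nabla f_i(\mathbf w^*)$ and apply Lemma 5 on sets of size at most $3s+k\le4s$. This gives

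$$E\|\mathbf e\|_*^2\le4E\|\nabla f_i(\mathbf w)-\nabla f_i(\tilde{\mathbf w})\|_*^2\le16L\big(\Delta(\mathbf w^*,\mathbf w)+\tilde\Delta\big). \tag{10}$$

We have $E\langle\mathbf e,\mathbf w^*-\mathbf w\rangle=0$, and

$$\langle\mathbf e,\mathbf w-\mathbf w^+\rangle\le\eta\|\mathbf e\|_*^2+\frac1{4\eta}\|\mathbf w^+-\mathbf w\|_B^2 .$$

Assumption 2 gives $\Delta(\mathbf w^+,\mathbf w)\le\frac1{4\eta}\|\mathbf w^+-\mathbf w\|_B^2$. So the last line of Eq. (8) has expectation at most $\frac18(\Delta(\mathbf w^*,\mathbf w)+\tilde\Delta)$. By Eq. (2) and Assumption 1, the distance term is at most $6912\kappa k\tilde\Delta/p\le\tilde\Delta/8$. Therefore

$$E\Big[\mathcal F(\mathbf w^+)-\mathcal F(\mathbf w^*)+\frac{\|\mathbf w^+-\mathbf w^*\|_B^2}{2\eta}\Big]+\frac78\Delta(\mathbf w^*,\mathbf w)\le\frac{\|\mathbf w-\mathbf w^*\|_B^2}{2\eta}+\frac{\tilde\Delta}4 .$$

Average over the $m$ steps. The squared distances telescope, and $\|\tilde{\mathbf w}-\mathbf w^*\|_B^2/(2\eta m)\le128\kappa\tilde\Delta/m\le\tilde\Delta/8$. With $G_j=E[\mathcal F(\hat{\mathbf w}^{(j)})]-\mathcal F(\mathbf w^*)$ and $\delta_j=E\Delta(\mathbf w^*,\tilde{\mathbf w}^{(j)})$, we obtain

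$$G_j+\frac78\delta_j\le\frac38\delta_{j-1}. \tag{11}$$

The left side of Eq. (9) is at most $\min_jG_j$. If some $G_j$ is negative, we are done. Otherwise $\delta_j\le\frac37\delta_{j-1}$ for all $j$, so $G_J\le\frac38(\frac37)^{J-1}\delta_0\le2^{-J}\delta_0$. □

**Remark 1.** *Accuracy $\epsilon$ costs $O((n+\kappa)\log(\Delta(\mathbf w^*,0)/\epsilon))$ gradients, and the eigenvalues of $B$ do not appear. The potential $\delta_j$ does not involve $B$ either. Hence the metric may be replaced between epochs by any other one of type $(q,r)$ satisfying the assumptions with the same $\mu$ and $L$.*

**Corollary 1.** *Under the conditions of Theorem 1,*

$$E\|\tilde{\mathbf w}^{(J)}-\mathbf w^*\|_B^2\le2^{-J}\kappa\|\mathbf w^*\|_B^2+\frac{2}{\mu^2}\|\nabla\mathcal F(\mathbf w^*)\|_*^2 .$$

*Proof.* Assumption 1 gives $G_j\ge-\|\nabla\mathcal F(\mathbf w^*)\|_*^2/(2\mu)$. By Eq. (11), $\delta_J\le2^{-J}\delta_0+\|\nabla\mathcal F(\mathbf w^*)\|_*^2/\mu$. Now apply Assumption 1 to $\delta_J$ and Assumption 2 to $\delta_0$. □

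Unlike the bound in [Gao and Huang, 2018], this error has no constant term beyond the statistical one.

We next let the good metric be unknown and of arbitrary rank. The proof uses a determinant potential, as in the classical analysis of BFGS [Byrd and Nocedal, 1989].

**Theorem 2.** *Let $B_0$ have type $(q,r)$, and let $B_*\succeq B_0$ be unknown. Put*

$$N=\Big\lfloor\log_2\frac{\det B_*}{\det B_0}\Big\rfloor,\qquad s=\lceil648\kappa k\rceil+6k(q+1)+4(r+N)+2 .$$

*Suppose $\mathcal F$, viewed as a single component, satisfies Assumptions 1 and 2 for $B_*$ at level $\tilde s=4s(N+1)$. Then Algorithm 2 rejects at most $N$ steps, and all its trial points are $s$-sparse. For every $k$-sparse $\mathbf w^*$, the best of the first $T\ge1$ accepted points satisfies*

$$\mathcal F(\hat{\mathbf w})-\mathcal F(\mathbf w^*)\le6\cdot4^NL\|\mathbf w^*\|_{B_0}^2\exp\Big(-\frac{T}{12\kappa(N+1)}\Big). \tag{12}$$

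*Proof.* Consider the first $j\le N+1$ rejections. Their trial points were computed with at most $N$ added rank-one terms, so they are $s$-sparse. Let $S$ be the union of $supp(\mathbf w^*)$ and the supports of the $j$ pairs $\mathbf w,\mathbf w^+$. Then $|S|\le2sj+k\le\tilde s$.

A rejection adds $\mathbf b\mathbf b^T$, where $\mathbf b=\boldsymbol\gamma/\sqrt{L\langle\boldsymbol\gamma,\mathbf h\rangle}$. Since $\langle\boldsymbol\gamma,\mathbf h\rangle=\Delta(\mathbf w^+,\mathbf w)+\Delta(\mathbf w,\mathbf w^+)$, applying Lemma 5 in both orders gives

$$\langle\mathbf b,\mathbf x\rangle^2\le\|\mathbf x\|_{B_*}^2 \tag{13}$$

whenever $\mathbf x,\mathbf w,\mathbf w^+$ have joint support of size at most $\tilde s$. In particular, $\mathbf b_S^T((B_*)_S)^{-1}\mathbf b_S\le1$. Hence the metric after $j$ rejections satisfies

$$\det B_S\le\det\Big((B_*)_S+\sum\mathbf b_S\mathbf b_S^T\Big)\le2^j\det(B_*)_S<2^{j+N+1}\det(B_0)_S. \tag{14}$$

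The last step uses $\det(B_*)_S/\det(B_0)_S\le\det B_*/\det B_0$, which follows from monotonicity of Schur complements.

Each rejection multiplies $\det B_S$ by $1+\mathbf b_S^T(B_S)^{-1}\mathbf b_S$. This factor exceeds 4, because $\langle\mathbf b,\mathbf h\rangle^2>3\|\mathbf h\|_B^2$. Thus $4^j<2^{j+N+1}$, so $j\le N$. This proves the first two claims.

Now put $V=3L\|\mathbf w-\mathbf w^*\|_B^2$, using the current point and metric. By Cauchy–Schwarz, a rejection multiplies $V$ by at most the same factor $1+\mathbf b_S^T(B_S)^{-1}\mathbf b_S$. By Eq. (14), the product of these factors is at most $2^{2N+1}$.

At an accepted step, $\Delta(\mathbf w^+,\mathbf w)\le\langle\boldsymbol\gamma,\mathbf h\rangle\le3L\|\mathbf h\|_B^2$. So the last line of Eq. (8) is nonpositive. The distance term is at most $\frac\mu4\|\mathbf w-\mathbf w^*\|_{B_*}^2$, by Eq. (2) for $B_0$ and the choice of $p$. Also, Eq. (13) gives $\|\mathbf w-\mathbf w^*\|_B^2\le(N+1)\|\mathbf w-\mathbf w^*\|_{B_*}^2$. With Assumption 1, we get

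$$\mathcal F(\mathbf w^+)-\mathcal F(\mathbf w^*)+V^+\le V-\frac\mu4\|\mathbf w-\mathbf w^*\|_{B_*}^2\le\Big(1-\frac1{12\kappa(N+1)}\Big)V .$$

If an accepted point has a negative gap, Eq. (12) holds. Otherwise every accepted step contracts $V$ by this factor, and the inequality at the $T$-th one gives Eq. (12). □

**Remark 2.** *Take $B_0=I$, and suppose $B_*$ has $M$ eigenvalues in $(1,\Lambda]$ and all others equal to 1. Then $s=O(\kappa k+M\log\Lambda)$, and at most $M\log_2\Lambda$ secant vectors are stored. The Euclidean condition number can be of order $\kappa\Lambda$. Taking instead $B_*=B_0$ gives a deterministic counterpart of Theorem 1.*

## 4 Applications and Limits

### 4.1 Sparse Linear Regression

**Corollary 2.** *Let $X^TX/n$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and let $q+q'<d$. A vector whose least-squares loss is within $\epsilon$ of the best $k$-sparse value, with*

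$$O\Big(k\frac{\lambda_{q'+1}}{\lambda_{d-q}}+kq+q'\Big)$$

*nonzeros, is found by one eigendecomposition and Algorithm 2. The number of steps is $\lambda_{q'+1}/\lambda_{d-q}$ times a logarithmic factor.*

*Proof.* Obtain $B$ by keeping the $q'$ largest and $q$ smallest eigenvalues and replacing all others by $\lambda_{d-q}$. It has type $(q,q+q')$, and $B\preceq X^TX/n\preceq(\lambda_{q'+1}/\lambda_{d-q})B$. Apply Theorem 2 with $B_*=B_0=B$. □

For example, suppose $\lambda_j\le\lambda_d+\lambda_1j^{-a}$ with $a>0$. Taking $q=0$ and optimizing $q'$ gives sparsity $O(k+(k\lambda_1/\lambda_d)^{1/(1+a)})$, which is sublinear in the condition number.

We next allow $n\ll d$. Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, and let $\mathbf y=X\mathbf w^*+\boldsymbol\varepsilon$ with independent $N(0,\sigma^2)$ noise. We use the following theorem of [Kelner *et al.*, 2024]. Suppose a positive diagonal matrix $D'$ makes $\Sigma'=D'^{-1/2}\Sigma D'^{-1/2}$ satisfy two conditions:

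- $\mathbf x^T\Sigma'\mathbf x\ge\|\mathbf x\|_2^2$ whenever $\|\mathbf x\|_1\le32k\|\mathbf x\|_\infty$;
- $\Sigma'\preceq\alpha I+W$ for some $W\succeq0$ of rank at most $h$.

Then their rescaled Lasso, with suitable regularization but without knowing $\Sigma$ or $D'$, achieves $\|\hat{\mathbf w}-\mathbf w^*\|_\Sigma^2=O(\sigma^2(\alpha k^2+h)\log(d)/n)$ with probability $1-1/d$, provided $n=\Omega((\alpha k^2+h)\log d)$. Its time is polynomial in the data size and $\log\max_i(\Sigma_{ii}/D'_{ii})$.

**Corollary 3.** *Suppose $B\preceq\Sigma\preceq\kappa B$ for a metric $B$ of type $(q,r)$. There is an absolute constant $C$ and an estimator such that, for $n\ge C\bar s\log d$,*

$$\|\hat{\mathbf w}-\mathbf w^*\|_\Sigma^2\le\frac{C\sigma^2\bar s\log d}{n}+\epsilon$$

*with probability at least $1-1/d$, in each of the following cases.*

*(a) $B$ is known and $\bar s=(\kappa+q)k+r$. The estimator is $O(\bar s)$-sparse, and the time is polynomial in $n$, $d$ and $\log(\|\mathbf w^*\|_\Sigma^2/\epsilon)$.*

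*(b) $B$ and $\Sigma$ are unknown and $\bar s=(\kappa+q)k^2+r$. The time is polynomial in $n$, $d$ and the logarithms of the extreme eigenvalues of $D^{-1/2}BD^{-1/2}$.*

*Proof.* (a) Let $s=O(\bar s)$ be the sparsity in Theorem 2 for $N=0$, $\mu=1/2$ and $L=2\kappa$. Apply standard Gaussian singular-value and $\chi^2$ tail bounds, with a union bound over supports of size at most $4s$. With the stated probability, $\Sigma/2\preceq X^TX/n\preceq2\Sigma$ on every such support. Moreover, the projection of $\boldsymbol\varepsilon$ onto the corresponding columns has squared norm $O(\sigma^2s\log d)$.

Theorem 2 then finds an $s$-sparse $\hat{\mathbf w}$ with $\mathcal F(\hat{\mathbf w})\le\mathcal F(\mathbf w^*)+\epsilon/8$. For $\mathbf h=\hat{\mathbf w}-\mathbf w^*$, this reads $\|X\mathbf h\|_2^2\le2\langle\boldsymbol\varepsilon,X\mathbf h\rangle+n\epsilon/4$. Hence $\|X\mathbf h\|_2^2\le O(\sigma^2s\log d)+n\epsilon/2$, which proves the claim.

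(b) We verify the two conditions by a regularized form of leverage-score reweighting [Cohen *et al.*, 2015]. Normalize $D=I$. Let $VV^T$ be the positive part of $B^{-1}-I$, where $V$ has at most $q$ columns. Put $\nu=1/(2048k^2)$. For $\mathbf t\le0$, let $\Omega=diag(e^{t_i/2})$, and maximize

$$\nu\sum_it_i-\log\det(I+V^T\Omega^2V).$$

The maximum exists because the objective is at most $\nu\sum_it_i$. At a maximizer, put

$$K=\Omega V(I+V^T\Omega^2V)^{-1}V^T\Omega\succeq0 .$$

The derivative in $t_i$ is $\nu-K_{ii}$. Thus $K_{ii}\le\nu$, with equality if $t_i<0$. As $tr(K)\le q$, at most $q/\nu$ diagonal entries of $\Omega$ differ from 1.

Inverting $\Omega B^{-1}\Omega\preceq I+\Omega VV^T\Omega$ gives $\Omega^{-1}B\Omega^{-1}\succeq I-K$. Take $D'=\Omega^2/2$. If $\|\mathbf x\|_1\le32k\|\mathbf x\|_\infty$, then

$$\mathbf x^T\Sigma'\mathbf x\ge2\|\mathbf x\|_2^2-2\nu\|\mathbf x\|_1^2\ge\|\mathbf x\|_2^2 .$$

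With $R_+$ the positive part of $R$, we also have

$$\Sigma'\preceq2\kappa I+2\kappa\big(\Omega^{-2}-I+\Omega^{-1}R_+\Omega^{-1}\big).$$

So the conditions hold with $\alpha=2\kappa$ and $h=2048k^2q+r$. Finally, comparison with $\mathbf t=0$ gives $-t_i\le\nu^{-1}\log\det(I+V^TV)$, which bounds the running time. □

**Remark 3.** *For fixed $\kappa,q,r$, case (a) has the optimal order $k\log d$ when $k\le d^{1-c}$. In case (b), there is low-degree evidence that $k^2$ is necessary already for a single small eigenvalue [Kelner et al., 2024; Buhai et al., 2024].*

### 4.2 Limits

The following proposition explains why the operator has to change, why Theorem 2 only learns high curvature, and why $q$ multiplies $k$.

**Proposition 1.**

*(a) For every $s<d$, there is a quadratic with $k=\kappa=1$ in a metric of type $(0,1)$ on which the following holds. Newton steps with $\eta\in(0,1]$ followed by ordinary hard thresholding, started at $0$, always leave an arbitrarily large gap.*

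*(b) For every $s$, there are $d$ quadratics with $k=\kappa=1$ in unknown metrics of type $(1,1)$ such that the following holds for a uniformly random one. A method making $T$ value and gradient queries at $s$-sparse points returns an $s$-sparse point with gap below $s/2$ with probability at most $(T+1)s/d$.*

*(c) Unless P = NP, for no constant $C$ can sparsity $C(k+q)$ and gap $\epsilon$ be guaranteed in time polynomial in the input length and $\log(1/\epsilon)$. This holds even for quadratics with $\kappa=1$ in a given metric of type $(q,q)$.*

*Proof.* (a) Take $\mathcal F(\mathbf w)=\frac12\|\mathbf w-\mathbf 1\|_B^2$ with $B=I+\Lambda\mathbf 1\mathbf 1^T$. Each step thresholds $(1-\eta)\mathbf w+\eta\mathbf 1$. All entries stay in $[0,1]$ and at least one is zero, so $\mathcal F(\mathbf w)\ge\Lambda/2$. However, $\mathcal F(d\mathbf e_1)<d^2/2$.

(b) Take $\mathcal F(\mathbf w)=\frac12\|\mathbf w\|_2^2-\frac12(1-\frac1{2s})w_i^2-\langle\mathbf 1,\mathbf w\rangle$ with $i$ uniform. Then $\mathcal F(2s\mathbf e_i)=-s$. At $s$-sparse points with $w_i=0$, the value is at least $-s/2$ and the oracle answers do not depend on $i$. Along these answers, the queries and the output touch at most $(T+1)s$ coordinates.

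(c) Given rational linear equations in $q$ unknowns, the least number $k_0$ of violated equations is NP-hard to approximate within any constant [Arora *et al.*, 1997]. We may assume $k_0\ge1$ and try all its values. Repeat each equation $q$ times to obtain $A\boldsymbol\theta=\mathbf c$. Put $k=qk_0$ and $\mathcal F(\mathbf w)=\frac12\|\mathbf w-\mathbf c\|_B^2$, where $B=I-(1-\beta)\Pi$ and $\Pi$ projects onto $range(A)$.

An optimal $\boldsymbol\theta$ of polynomial bit length gives a $k$-sparse vector $\mathbf c-A\boldsymbol\theta$ of value $\beta\|A\boldsymbol\theta\|_2^2/2$. Every inconsistent subsystem has least-squares residual at least $2^{-poly}$. For sufficiently small $\beta=\epsilon=2^{-poly}$, the equations outside the support of the output are therefore consistent. That support contains all copies of at most $C(k+q)/q\le2Ck_0$ original equations. This is a $2C$-approximation. □

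The same reduction turns sparsity $O(q^{1-c}k+q)$, for $0<c<1$, into an $O(q^{1-c})$-approximation for this problem. The best ratio we know is of order $q/\log q$ [Berman and Karpinski, 2002]. We do not prove that the linear factor $q$ is optimal.

## 5 Conclusion

We have shown that limited-memory preconditioning carries over to sparse learning once the thresholding is done in the same metric. Under restricted strong convexity and smoothness in a given metric, both the sparsity and the gradient complexity depend on the preconditioned condition number. Each direction of high curvature costs $O(1)$ extra nonzeros, and each direction of low curvature costs $O(k)$. High curvature can also be learned from secant pairs, at a log-determinant cost. The constants are not optimized, and we do not prove that the ordinary L-BFGS recursion finds a good metric. Learning the metric from stochastic gradients alone remains open.
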